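# Lower Bounds for Model Search in Gaussian Graphical Models for Paired Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Roverato and Nguyen (2024) accelerated the search for a coloured Gaussian graphical model for paired data by giving the model space $\mathcal P$ a new order, the twin order. We determine how much any change of this kind can guarantee. For every fixed $\eta>0$ and every system of neighbourhoods of size at most $|\mathcal P|^{1-\eta}$, there are well-conditioned data on $p$ variables for which backward search removes only a bounded number of parameters, although a model that removes $p^2/10$ of them passes the same test. Similar bounds hold for descent on the BIC and for Metropolis–Hastings search with any data-independent proposal. The exponent is optimal. We also show that the BIC gain due to colouring is NP-hard to approximate within a factor $p^{1-\eta}$, even when the best uncoloured graph is given. Finally, we settle the complexity of selecting a forest in each of the 27 standard subclasses of these models: ten admit a polynomial-time global search, and the other seventeen are NP-hard.

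## 1. Introduction

In a paired data problem, every variable has a twin that measures the same feature in a second, dependent, group. A coloured Gaussian graphical model (Højsgaard and Lauritzen, 2008) can express similarities between the groups by requiring some twin entries of the concentration matrix to be equal. Models of this form are called pdRCON models. On $p$ variables they form a family $\mathcal P$ with $5^{(1+o(1))p^2/4}$ members, so that selection usually proceeds by moves between neighbouring models.

Roverato and Nguyen (2024) showed that the organization of $\mathcal P$ matters. They refined model inclusion into a distributive lattice, the twin lattice, and obtained a backward elimination procedure that was about five times faster than its predecessor in simulations. They also proposed the lattice as a tool for Bayesian search. Their theory concerns the computation of the moves. It leaves open whether this structure, or a better one, can guarantee that a good model is reached.

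Our main result is that, in the worst case, no such structure improves on exhaustive enumeration to first order in the exponent. The bound requires no complexity assumption and applies to arbitrary neighbourhoods. We construct $|\mathcal P|^{1-\eta}$ models, each of which can be made to fit well while the models between it and the saturated model fit badly. A search starting from the saturated model must jump over the latter, and there are too many possible destinations for its neighbourhoods to cover.

We then consider arbitrary polynomial-time procedures, and show that choosing the colours is hard even after the graph has been chosen. This leads us to forests, for which the uncoloured problem is easy. There we find an exact boundary: edge symmetries can be selected optimally, jointly with the graph, whereas vertex symmetries make the problem NP-hard unless the whole model is required to be symmetric.

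Section 2 sets the notation and Section 3 reviews related work. Section 4 gives the bounds for local search, Section 5 the hardness of colouring, and Section 6 the classification for forests. Section 7 discusses the scope of the results. All proofs are in the Appendix.

## 2. Background and Notation

### 2.1 Coloured Graphs for Paired Data

Let $V=L\cup R$ have $p=2q$ elements, and let the twin function $\tau$ be an involution of $V$ that exchanges $L=\{1,\dots,q\}$ and $R$. It acts on edges by $\tau\{i,j\}=\{\tau i,\tau j\}$. A *coloured graph for paired data* (pdCG) is a graph on $V$ whose vertices and edges are partitioned into colour classes. Each class is either a singleton, called *atomic*, or a pair of twins, which are then said to be *tied*. We write $\mathcal P$ for the set of pdCGs and identify a graph with its model.

There are $m=p(p-2)/4$ pairs $\{e,\tau e\}$ of distinct twin edges. Each has five possible states: both missing, only $e$ present, only $\tau e$ present, both atomic, or tied. Each pair of twin vertices and each edge $\{i,\tau i\}$ has two states. We call these $m+p$ states the *coordinates* of the pdCG. Thus $|\mathcal P|=2^p5^m$.

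A pdCG $\mathcal H$ imposes *elementary constraints* on the concentration matrix $\Theta$. These are $\theta_e=0$ for a missing edge, $\theta_e=\theta_{\tau e}$ for tied edges, and $\theta_{ii}=\theta_{\tau i,\tau i}$ for tied vertices. Let $\mathbb S_{\mathcal H}$ be the space of symmetric matrices that satisfy them, and $\mathbb S_{\mathcal H}^\perp$ its orthogonal complement for the trace inner product. The dimension $\dim(\mathcal H)$ is the number of colour classes, and $\operatorname{df}(\mathcal H)=p(p+1)/2-\dim(\mathcal H)$. We write $\mathcal G\preceq_s\mathcal H$ if $\mathbb S_{\mathcal G}\subseteq\mathbb S_{\mathcal H}$, and $\hat 1$ for the saturated model.

### 2.2 Deviance and Selection Criteria

Let $S=(s_{ij})$ be the positive definite sample covariance matrix of $n$ observations with known mean zero, and put $\lambda=\log n$. Then

$$
\operatorname{dev}(\mathcal H)=n\min_{\Theta\in\mathbb S_{\mathcal H},\,\Theta\succ0}\{\operatorname{tr}(S\Theta)-\log\det(S\Theta)-p\},\qquad
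\operatorname{BIC}(\mathcal H)=\operatorname{dev}(\mathcal H)+\lambda\dim(\mathcal H).
$$

As in Roverato and Nguyen (2024), $\mathcal H$ is *accepted* if its deviance is below the $0.95$ quantile of the chi-squared distribution on $\operatorname{df}(\mathcal H)$ degrees of freedom. The saturated model is always accepted.

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. For $K\succ0$, let $\langle X,Y\rangle_K=\operatorname{tr}(XKYK)$, and let $\Pi_{\mathcal H}$ be the orthogonal projection on $\mathbb S_{\mathcal H}^\perp$ for this inner product. Then

$$
\|\Pi_{\mathcal H}Y\|_K^2=\max_{X\in\mathbb S_{\mathcal H}^\perp}\{2\langle X,Y\rangle_K-\|X\|_K^2\}.\tag{1}
$$

We use the following quantitative form of the classical quadratic approximation to the deviance.

**Lemma 1.** *Let $S=K^{-1}-\delta Y$, where $Y$ is symmetric, $\delta=\sqrt{2\mu/n}$ with $\mu>0$, and $\delta\|Y\|_K\le1/2$. If $K\in\mathbb S_{\mathcal H}$, then*

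$$
\big|\operatorname{dev}(\mathcal H)/\mu-\|\Pi_{\mathcal H}Y\|_K^2\big|\le4\delta\|Y\|_K^3 .
$$

*Proof.* See Section A.1 of the Appendix. ∎

## 3. Related Works

The lattice structure of coloured graphical models was studied by Gehrmann (2011) and, for paired data, by Roverato and Nguyen (2024). Ranciati and Roverato (2023) developed a fused lasso method for pdRCON models and introduced the subclasses considered in Section 6. We are not aware of earlier lower bounds for search in $\mathcal P$.

The idea of defeating every small neighbourhood by planting a distant optimum goes back to Savage et al. (1976), for the travelling salesman problem. In the present setting the objective cannot be chosen freely, because all the deviances derive from one covariance matrix. Yang et al. (2016) gave conditions for the rapid mixing of a local sampler for variable selection, as well as an example in which that sampler is exponentially slow. Zhou and Chang (2023) proved rapid mixing results for directed graphical models. The bound of Section 4 holds for every data-independent proposal and has the optimal exponent.

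Structure learning is known to be NP-hard for Bayesian networks (Chickering et al., 2004) and for path models (Meek, 2001). One of our reductions follows Meek in using Hamiltonian paths. In those results the difficulty lies in finding the graph, whereas in Section 5 the graph is supplied.

Uncoloured forests can be selected by a spanning tree algorithm (Chow and Liu, 1968; Edwards et al., 2010). For several similar forests, Zhu et al. (2015) gave a method that converges to a local optimum of a different criterion. Pairs of matroid bases with a prescribed overlap were studied by Lendl et al. (2022). Here a single forest spans both groups, and our algorithm is a reduction to weighted linear matroid parity, which was solved by Iwata and Kobayashi (2022).

## 4. Limits of Local Exploration

### 4.1 Neighbourhood Systems

**Definition 2.** A *neighbourhood system* assigns a set $\mathcal N(\mathcal H)\subseteq\mathcal P$ to every $\mathcal H\in\mathcal P$. Its *size* is $\max_{\mathcal H}|\mathcal N(\mathcal H)|$. A *walk* is a sequence of models that starts at $\hat1$ and, at each step, stays put or moves to a neighbour of the current model. A *proposal* is a Markov kernel $Q$ on $\mathcal P$. Both $\mathcal N$ and $Q$ may depend on $p$ and $n$, but not on the data.

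The choice among the neighbours may depend on the data in any way. In particular, the procedure of Roverato and Nguyen (2024) performs a walk through accepted models in a system of size $O(p^2)$.

In a distributive lattice, an element that covers $k$ others lies in a Boolean sublattice with $2^k$ elements, and dually. Hence the Hasse diagram of *any* distributive lattice on $\mathcal P$ has degree at most $2\log_2|\mathcal P|\le2p^2$. The results below apply to all these lattices, even if a single move may cross $o(p^2/\log p)$ edges of the diagram.

### 4.2 A Barrier in the Deviance

The construction relies on constraints that cost less together than separately.

**Example 1 (Frets' Heads).** Let $L=\{1,2\}$ and $R=\{3,4\}$ index two head measurements on two brothers, with $\tau i=i+2$ for $i\in L$. Let $K$ have unit diagonal, $k_{12}=k_{34}=\varepsilon$, and zeros on the other edges. Take $Y=\operatorname{diag}(1,1,-1,-1)/\sqrt{2(1+\varepsilon^2)}$ in Lemma 1. To first order, tying either pair of vertices in the saturated model gives deviance $\mu(1+\varepsilon^2)$, whereas tying both gives $2\mu$. If $\mu<\lambda<\mu(1+\varepsilon^2)$, each tie alone raises the BIC, but the two together lower it.

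The same effect can be produced among all the constraints of a model, for a family of models almost as large as $\mathcal P$ on the logarithmic scale.

**Proposition 3.** *For every $\eta\in(0,1)$ there are constants $\kappa\in(0,1)$ and $C_1$ and, for all large $p$, a family $\mathcal D\subseteq\mathcal P$ with $|\mathcal D|\ge|\mathcal P|^{1-\eta}$ and the following properties. Let $\mathcal G\in\mathcal D$, $n\ge p^{12}$ and $1\le\mu\le\lambda$. Then $N=\operatorname{df}(\mathcal G)\ge p^2/10$, and there is a covariance matrix $\Sigma_{\mathcal G}$ with eigenvalues in $[0.9,1.1]$ such that, if*

$$
\|S-\Sigma_{\mathcal G}\|_F\le\rho\sqrt{2\mu/n},\qquad 0\le\rho\le p/4,\qquad r=C_1(\rho p+1/p),
$$

*then*

*(i) $\operatorname{dev}(\mathcal G)\le\mu(N+r)$;*

*(ii) $\operatorname{dev}(\mathcal H)\ge\mu\,[\,k+\kappa\min\{k,N-k\}-r\,]$ whenever $\mathcal G\preceq_s\mathcal H$ and $k=\operatorname{df}(\mathcal H)$;*

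*(iii) $\operatorname{dev}(\mathcal H)\ge p^3\lambda$ for every other $\mathcal H\in\mathcal P$.*

*Proof.* See Section A.2 of the Appendix. ∎

### 4.3 Consequences for Greedy and Bayesian Search

We begin with search based on likelihood ratio tests.

**Theorem 4.** *For every $\eta\in(0,1)$ there is a constant $C_2$ such that the following holds for all large $p$ and all $n\ge p^{12}$. For every neighbourhood system of size at most $|\mathcal P|^{1-\eta}$ there is a matrix $S$, with eigenvalues in $[0.9,1.1]$, such that*

*(i) some model with $\operatorname{df}\ge p^2/10$ is accepted;*

*(ii) every walk through accepted models visits only models with $\operatorname{df}\le C_2$.*

*Proof.* See Section A.3 of the Appendix. ∎

The model in (i) passes its own test but has rejected supermodels, so the principle of coherence would exclude it. However, the obstruction is not due to that principle, because it persists for the BIC. Moreover, it occurs with high probability under random sampling.

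Let $\pi(\mathcal H)\propto\exp\{-\operatorname{BIC}(\mathcal H)/2\}$ be the BIC approximation to the posterior distribution under a uniform prior. Call a model *$c$-poor* if its BIC exceeds the minimum over $\mathcal P$ by at least $cp^2\log n$. For fixed $c>0$ and $n\to\infty$, the total $\pi$-probability of these models tends to zero, because $\log|\mathcal P|\le p^2$.

**Theorem 5.** *For every $\eta\in(0,1)$ there is $c>0$ with the following property. Let $p$ be large and $n\ge p^{12}$. In each case below there is a matrix $\Sigma$, with eigenvalues in $[0.9,1.1]$, such that the conclusion holds with probability $1-o(1)$ as $p\to\infty$, for $n$ independent observations from $N_p(0,\Sigma)$.*

*(i) Let $\mathcal N$ have size at most $|\mathcal P|^{1-\eta}$. Every walk along which the BIC does not increase visits only $c$-poor models. The same is true of the first $|\mathcal P|$ steps of a walk generated by any given Markov kernel, possibly data dependent, that leaves $\pi$ invariant.*

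*(ii) Let $Q$ be any proposal. The Metropolis–Hastings chain with proposal $Q$ and target $\pi$, started at $\hat1$, visits only $c$-poor models in its first $|\mathcal P|^{1-\eta}$ steps.*

*Proof.* See Section A.3 of the Appendix. ∎

The exponent in both theorems is optimal. With neighbourhoods of size $|\mathcal P|$, every model is one move away. With the uniform proposal, a minimizer of the BIC is proposed, and necessarily accepted, within $|\mathcal P|$ steps on average.

## 5. The Complexity of Choosing the Colours

Section 4 does not cover methods that construct their candidates from the data, such as penalized likelihood. To study these, we take as input a rational matrix $S$ and a sample size $n$ written in unary. We measure the benefit of colouring by

$$
\operatorname{gain}(\mathcal H)=\operatorname{BIC}(G_0)-\operatorname{BIC}(\mathcal H),
$$

where $G_0$ minimizes the BIC among uncoloured graphs.

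**Theorem 6.** *There is $c>0$ such that, for every $\eta\in(0,1)$, neither of the following tasks can be performed in polynomial time unless $\mathrm P=\mathrm{NP}$:*

*(i) find $\mathcal H\in\mathcal P$ whose gain is at least $p^{-(1-\eta)}$ times the largest gain;*

*(ii) find $\mathcal H\in\mathcal P$ whose BIC is within $cp\log n$ of the minimum, given that $G_0$ is a forest and that $S$ is block diagonal, up to a permutation, with blocks of order at most seven.*

*This remains true if $G_0$ is supplied, the eigenvalues of $S$ lie in $[0.9,1.1]$, and $\mathcal P$ is replaced by any subfamily that contains all the pdCGs obtained from $G_0$ by tying vertices.*

*Proof.* See Section A.4 of the Appendix. ∎

The graphs obtained from $G_0$ by tying vertices form a Boolean lattice, on which the twin order and model inclusion coincide. The hardness therefore does not come from a failure of distributivity. In the proof it comes from the dependence between the groups. An edge within a group makes two vertex ties support each other, as in Example 1, whereas an edge across the groups makes them compete.

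## 6. Global Search over Coloured Forests

Ranciati and Roverato (2023) treat three kinds of twin pairs separately: vertices, edges inside the groups, and edges across the groups. For each kind, the equality of twin parameters may be *never* imposed, *free* to be selected, or *always* imposed. For edges, "never" means that no pair is tied, and "always" means that every pair is either tied or missing. The edges $\{i,\tau i\}$ are unrestricted. This gives 27 subclasses of $\mathcal P$, and we consider the members of each whose underlying graph is a forest.

For $e=\{i,j\}$ write $s_e=s_{ij}$ and $d_e=\sqrt{s_{ii}s_{jj}}$. For an edge colour class $E$, put

$$
w(E)=\min\Big\{-\sum_{e\in E}\log(1-x_e^2)\;:\;|x_e|<1,\ \sum_{e\in E}d_ex_e=\sum_{e\in E}s_e\Big\}.\tag{2}
$$

For an atomic class this is twice the Chow–Liu weight. For a tied pair it is found by solving a cubic equation.

**Proposition 7.** *If $\mathcal G$ is a coloured forest with atomic vertices and edge colour classes $E_1,\dots,E_k$, then*

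$$
\operatorname{dev}(\mathcal G)=n\Big\{\sum_{i\in V}\log s_{ii}-\log\det S-\sum_{j=1}^kw(E_j)\Big\}.
$$

*Proof.* See Section A.5 of the Appendix. ∎

The score is thus additive, but tied edges must enter the forest together.

**Example 2 (Frets' Heads continued).** The possible tied pairs are $\{\{1,2\},\{3,4\}\}$ and $\{\{1,4\},\{2,3\}\}$. Their union is a cycle, so a forest contains at most one of them. Either can be combined with a single edge of the other.

**Theorem 8.** *Restrict each of the 27 subclasses to forests.*

*(i) Suppose that vertex equalities are never imposed, or that all three kinds of equality are always imposed. For every attainable dimension, a member of that dimension whose deviance is within $2^{-\ell}$ of the smallest can be found in time polynomial in $\ell$ and the input size. In particular, the BIC can be minimized to that precision.*

*(ii) In each of the other 17 subclasses, it is NP-hard to find a member whose BIC is within $1$ of the minimum.*

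*Proof.* See Section A.6 of the Appendix. ∎

## 7. Conclusions

The twin lattice reduces the cost of local search for pdRCON models. We have shown that no further reorganization of the space can add a worst-case guarantee for search from the saturated model, unless the neighbourhoods have size $|\mathcal P|^{1-o(1)}$. Selecting the colours is hard for general algorithms too. Global optimization is nevertheless possible over the super-exponentially large family of forests with arbitrary edge ties and atomic vertices.

The lower bounds are asymptotic, and we have not optimized the constants or the condition $n\ge p^{12}$. The instances of Sections 4 and 5 place many constraints near the threshold of the selection criterion. They are therefore compatible with the good empirical performance reported by Roverato and Nguyen (2024). They show that a guarantee for such procedures needs assumptions beyond a large sample and a well-conditioned covariance matrix.

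## Appendix A. Proofs

Let $u_i$ be the $i$th coordinate vector and, for $e=\{i,j\}$, let $U_e=(u_iu_j^\top+u_ju_i^\top)/\sqrt2$.

### A.1 Proof of Lemma 1 and an Auxiliary Bound

Let $X\in\mathbb S_{\mathcal H}^\perp$ and $S+X\succ0$. For every positive definite $\Theta\in\mathbb S_{\mathcal H}$,

$$
\operatorname{tr}(S\Theta)=\operatorname{tr}\{(S+X)\Theta\}\ge p+\log\det\{(S+X)\Theta\}.
$$

This gives the standard dual bound

$$
\operatorname{dev}(\mathcal H)\ge n\{\log\det(S+X)-\log\det S\},\tag{3}
$$

with equality if $(S+X)^{-1}\in\mathbb S_{\mathcal H}$.

To prove Lemma 1, let $X=\Pi_{\mathcal H}Y$ and $W=Y-X$, so that $\|W\|_K\le\|Y\|_K$. Write $\tilde Y=K^{1/2}YK^{1/2}$, and similarly $\tilde W$. For symmetric $M$ with $\|M\|_F\le1/2$,

$$
\big|\log\det(I+M)-\operatorname{tr}M+\tfrac12\|M\|_F^2\big|\le\|M\|_F^3 .
$$

Apply (3) to $\delta X$. Up to an error of at most $2\delta^3\|Y\|_K^3$, the resulting lower bound $\log\det(I-\delta\tilde W)-\log\det(I-\delta\tilde Y)$ on $\operatorname{dev}(\mathcal H)/n$ equals

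$$
\delta\operatorname{tr}(KX)+\tfrac12\delta^2(\|Y\|_K^2-\|W\|_K^2)=\tfrac12\delta^2\|X\|_K^2 .
$$

Conversely, $\Theta=K+\delta KWK$ is positive definite. It lies in $\mathbb S_{\mathcal H}$ because $W$ is $K$-orthogonal to $\mathbb S_{\mathcal H}^\perp$. With the same bound on the error, $\operatorname{tr}(S\Theta)-\log\det(S\Theta)-p$ equals

$$
-\delta^2\langle Y,W\rangle_K+\tfrac12\delta^2(\|Y\|_K^2+\|W\|_K^2)=\tfrac12\delta^2\|X\|_K^2 .
$$

The lemma follows from $n\delta^2=2\mu$. ∎

We say that a matrix *violates* an elementary constraint *by* $\gamma$ if the two sides of the constraint differ by at least $\gamma$.

**Lemma 9.** *(a) If $\|S^{-1}\|\le h$ and $S^{-1}$ violates a constraint of $\mathcal H$ by $\gamma\le h$, then $\operatorname{dev}(\mathcal H)\ge n\gamma^2/(16h^2)$.*

*(b) Let $S=K^{-1}-\delta Y$ with $\delta=\sqrt{2\mu/n}$, $n\ge p^{12}$, $\mu\le\lambda$, $\|K-I\|\le1/20$ and $\|Y\|_F\le p$. For large $p$, we have $\delta\|Y\|_K\le1/2$ and the eigenvalues of $S$ lie in $[0.9,1.1]$. Moreover, $\operatorname{dev}(\mathcal H)\ge p^3\lambda$ whenever $K$ violates a constraint of $\mathcal H$ by $p^{-4}$.*

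*Proof.* (a) The violated constraint gives $B\in\mathbb S_{\mathcal H}^\perp$ with $\|B\|_F=1$ and $\operatorname{tr}(BS^{-1})\ge\gamma/2$. Apply (3) to $zB$, where $z=\gamma/(4h^2)$. The matrix $zS^{-1/2}BS^{-1/2}$ has Frobenius norm at most $zh\le1/4$. The inequality $\log(1+x)\ge x-x^2$ for its eigenvalues gives $\operatorname{dev}(\mathcal H)\ge n(z\gamma/2-z^2h^2)$, as required.

(b) Since $\delta\le p^{-6}\sqrt{24\log p}$, we have $\delta p=o(p^{-4})$. This proves the first two claims and gives $\|S^{-1}-K\|=o(p^{-4})$. Part (a), with $h=2$ and $\gamma=p^{-4}/2$, yields $\operatorname{dev}(\mathcal H)\ge np^{-8}/256$. Finally, $n/\lambda\ge p^{12}/(12\log p)$. ∎

### A.2 Proof of Proposition 3

**The family $\mathcal D$.** Fix an integer $t\ge\max\{20,4/\eta\}$ and let $b=\lfloor q/t\rfloor$. Choose disjoint blocks $V_1,\dots,V_{2t}\subseteq V$ of size $b$ with $\tau V_a=V_{2t+1-a}$. A *cell* $(a,a')$ is the set of $b^2$ edges between $V_a$ and $V_{a'}$, where

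$$
a'-a\ge2\qquad\text{and}\qquad|a+a'-2t-1|\ge2 .
$$

We view a cell as a $b\times b$ array. Its edges have *sign* $\sigma(e)=\operatorname{sign}(a+a'-2t-1)$. The function $\tau$ maps every cell to a cell of the opposite sign, its *mirror*. There are between $2t^2-6t$ and $2t^2$ cells, so they contain $m'\ge(1-3/t-o(1))p^2/4$ twin pairs.

Two cells are *contiguous* if one index agrees and the other differs by one. From a positive cell we can increase $a'$ to $2t$ through positive cells, and the positive cells $(a,2t)$ are those with $3\le a\le2t-2$. Hence any two cells are linked by a sequence of steps to contiguous or mirror cells.

Consider the $5^{m'}$ pdCGs in which all vertices are atomic and all edges outside the cells are present and atomic. Call an edge of a cell *restricted* if it is missing or tied. Let $\mathcal D$ consist of those graphs for which

(D1) every row and column of every cell has at least $0.55b$ restricted edges;

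(D2) every cell has at least $b^2/10$ tied edges.

Under the uniform distribution, the edges of one cell have independent states. Each is restricted with probability $3/5$ and tied with probability $1/5$. By Hoeffding's inequality and a union bound, $|\mathcal D|=(1-o(1))5^{m'}\ge|\mathcal P|^{1-\eta}$. Each constraint involves at most two edges, so (D1) gives $p^2/10\le0.55m'\le N\le p^2/2$ for large $p$.

**The Gram matrix of the constraints.** Fix $\mathcal G\in\mathcal D$ and let $\Omega$ be the set of its $N$ elementary constraints. For $\omega\in\Omega$, put

$$
B_\omega=\sigma(e)U_e\quad\text{if $\omega$ removes $e$},\qquad
B_\omega=\{\sigma(e)U_e+\sigma(\tau e)U_{\tau e}\}/\sqrt2\quad\text{if $\omega$ ties $e$ and $\tau e$}.
$$

These matrices form an orthonormal basis of $\mathbb S_{\mathcal G}^\perp$.

Let $K_0=(k_{ij})$ be obtained from $I$ by adding $1/(100b)$ to every entry $(i,j)$ with $i$ and $j$ in the same block or in consecutive blocks. It is $\tau$-invariant and vanishes on the cells, so $K_0\in\mathbb S_{\mathcal G}$. Its row sums are at most $1.03$. For $e=\{i,j\}$ and $f=\{i',j'\}$,

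$$
g(e,f):=\langle U_e,U_f\rangle_{K_0}=k_{ii'}k_{jj'}+k_{ij'}k_{ji'}\ge0 .
$$

Furthermore, $g(e,e)\ge1$ and $\sum_fg(e,f)\le1.03^2$.

If $e$ and $f$ lie in cells and $g(e,f)>0$, their values of $a+a'$ differ by at most two, and so $\sigma(e)=\sigma(f)$. The signs therefore cancel in the Gram matrix $C_{\omega\omega'}=\langle B_\omega,B_{\omega'}\rangle_{K_0}$. It follows that $C-I$ has nonnegative entries, with row sums at most $\sqrt2\,(1.03^2-1)<0.1$.

We now rescale $C$ as in Marshall and Olkin (1968). The function $\frac12y^\top Cy-\sum_\omega\log y_\omega$ attains its minimum on the open positive orthant, at a point where

$$
y_\omega(Cy)_\omega=1\qquad\text{for all }\omega\in\Omega.\tag{4}
$$

Since $(Cy)_\omega\ge y_\omega$, every $y_\omega$ is at most $1$. Hence $(Cy)_\omega\le1.1$ and $y_\omega\ge1/1.1$.

**Expansion.** We claim that, with $\kappa=10^{-6}t^{-2}$, every $T\subseteq\Omega$ satisfies

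$$
\operatorname{cut}(T):=\sum_{\omega\in T,\ \omega'\notin T}y_\omega y_{\omega'}C_{\omega\omega'}\ \ge\ \kappa\min\{|T|,N-|T|\}.\tag{5}
$$

Label a restricted edge $1$ if its constraint is in $T$, and $0$ otherwise. Call two restricted edges *adjacent* if they share a vertex and their other endpoints lie in the same block or in consecutive blocks. Adjacent edges have $g(e,f)\ge1/(100b)$. Thus, if $D$ adjacent pairs have different labels, then $\operatorname{cut}(T)\ge D/(242b)$.

A set of at least $0.55b$ pairwise adjacent edges, $x$ of which carry its minority label, contains at least $xb/4$ of these pairs. Consequently, any disjoint family of such sets has at most $\nu=4D/b$ minority edges in total. This applies to the restricted edges in the rows of a cell, and also to those in its columns. We break ties between labels arbitrarily.

Give each cell a label $v$ that is the majority label of at least half of its columns. Consider a row whose majority label is not $v$. By (D1), it has at least $0.05b$ restricted edges in columns with majority label $v$. Each of these is a minority edge of its row or of its column. There are therefore at most $2\nu/(0.05b)=40\nu/b$ such rows. Hence at most $41\nu$ restricted edges of the cell have a label other than $v$. Call these edges *exceptional*.

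If all cells have the same label, then $\min\{|T|,N-|T|\}\le82t^2\nu$. Otherwise, two mirror cells or two contiguous cells have different labels.

- For mirror cells, the two edges of a tied pair have the same label, so one of them is exceptional. By (D2), $b^2/10\le82\nu$.
- For contiguous cells, group their restricted edges by their endpoint in the common block. This gives $b$ disjoint sets of pairwise adjacent edges. In a set with $x$ exceptional edges, each label occurs at least $0.55b-x$ times. Summing over the sets gives $\nu\ge0.55b^2-82\nu$.

In both cases $b^2\le820\nu$, so that $N/2\le t^2b^2\le820t^2\nu$. Thus $\min\{|T|,N-|T|\}\le3280t^2D/b$ in all cases, which proves (5).

**The covariance matrix.** Define a symmetric matrix $P$ as follows. It is $0$ on the missing edges of $\mathcal G$. On each pair of distinct twin vertices, or distinct twin edges, that are both atomic, it takes the two values $1$ and $2$. All its other entries are $1$.

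Then $K=K_0+p^{-4}P$ lies in $\mathbb S_{\mathcal G}$, and $\|K-K_0\|\le2p^{-3}$. Because $K_0$ is nonnegative and $\tau$-invariant, $K$ violates by $p^{-4}$ every elementary constraint that does not hold throughout $\mathbb S_{\mathcal G}$. Set

$$
Y_0=\sum_\omega y_\omega B_\omega,\qquad\Sigma_{\mathcal G}=K^{-1}-\delta Y_0,\qquad\delta=\sqrt{2\mu/n}.
$$

Any $S$ as in the statement equals $K^{-1}-\delta Y$, with $\|Y-Y_0\|_F\le\rho$ and $\|Y\|_F\le\sqrt N+p/4\le p$. Lemma 9(b) gives the eigenvalue bound and (iii).

The error in Lemma 1 is $O(1/p)$. For $\|X\|_F\le p$, replacing $(K,Y)$ by $(K_0,Y_0)$ changes both $\|Y\|_K^2$ and $2\langle X,Y\rangle_K-\|X\|_K^2$ by $O(\rho p+1/p)$. By (4), $\|Y_0\|_{K_0}^2=y^\top Cy=N$. Since a projection does not increase the norm, (i) follows.

For (ii), let $\mathcal G\preceq_s\mathcal H$. The constraints of $\mathcal H$ consist of a subset $T\subseteq\Omega$, together with ties on some number $j$ of twin pairs that are entirely missing in $\mathcal G$. Thus $k=|T|+j$. Let $T'\subseteq\Omega\setminus T$ be the $2j$ constraints that remove the edges of those pairs.

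Let $y_T$ equal $y$ on $T$ and zero elsewhere, and put $x=y_T+\mathbf 1_{T'}$. Twin edges have opposite signs, so $X=\sum_\omega x_\omega B_\omega$ lies in $\mathbb S_{\mathcal H}^\perp$. Also $\|X\|_F\le p$. By (4) and the bounds on $C$ and $y$,

$$
\begin{aligned}
2x^\top Cy-x^\top Cx
&=|T|+\operatorname{cut}(T)+2\,\mathbf 1_{T'}^\top C(y-y_T)-\mathbf 1_{T'}^\top C\,\mathbf 1_{T'}\\
&\ge|T|+\operatorname{cut}(T)+4j/1.1-2.2j\\
&\ge k+\operatorname{cut}(T)+0.4j .
\end{aligned}
$$

Finally, $\min\{k,N-k\}\le\min\{|T|,N-|T|\}+j$. Statement (ii) now follows from (5), (1) and Lemma 1. ∎

### A.3 Proofs of Theorems 4 and 5

Apply Proposition 3 with $\eta/4$. Since $m+p\le p^2$, at most $M=(12/\zeta)^{\zeta p^2}$ pdCGs differ from a given one in at most $\zeta p^2$ coordinates. Fix $\zeta\in(0,1/30]$, depending only on $\eta$, so that $M\le|\mathcal P|^{\eta/8}$ for large $p$. For $\mathcal G\in\mathcal D$, define the disjoint sets

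$$
\mathcal A=\{\mathcal H:\operatorname{df}(\mathcal H)\le\zeta p^2\},\qquad
\mathcal B_{\mathcal G}=\{\mathcal H:\mathcal G\preceq_s\mathcal H,\ \operatorname{df}(\mathcal H)\ge\operatorname{df}(\mathcal G)-\zeta p^2\}.
$$

For nested models, the number of differing coordinates is at most the difference in degrees of freedom. Hence $|\mathcal A|\le M$, and every model belongs to at most $M$ of the sets $\mathcal B_{\mathcal G}$.

Let $Q$ be any nonnegative array on $\mathcal P\times\mathcal P$ with row sums at most $z$. Averaging over $\mathcal D$ gives a graph $\mathcal G$ with

$$
\sum_{\mathcal H\in\mathcal A}\ \sum_{\mathcal H'\in\mathcal B_{\mathcal G}}Q(\mathcal H,\mathcal H')\le\frac{zM^2}{|\mathcal D|}\le z\,|\mathcal P|^{-1+\eta/2}.\tag{6}
$$

For a proposal, choose $\mathcal G$ by (6) with $z=1$. For a neighbourhood system, apply (6) to the indicator of $\mathcal H'\in\mathcal N(\mathcal H)$. The right side is then less than one, so no model of $\mathcal A$ has a neighbour in $\mathcal B_{\mathcal G}$.

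**Proof of Theorem 4.** Take $\mu=1$ and $S=\Sigma_{\mathcal G}$, so that $r\le1$ for large $p$. Then $\operatorname{dev}(\mathcal G)\le N+1$. Since $\Pr(\chi^2_N>N+1)\to1/2$, the model $\mathcal G$ is accepted.

Let $\mathcal H$ be accepted, with $k=\operatorname{df}(\mathcal H)\ge1$. Chebyshev's inequality gives $\operatorname{dev}(\mathcal H)\le k+7\sqrt k$. By Proposition 3, $\mathcal G\preceq_s\mathcal H$ and $\kappa\min\{k,N-k\}\le8\sqrt k$. Thus either $k\le C_2:=64/\kappa^2$ or $N-k\le8p/\kappa$. For large $p$, the first alternative puts $\mathcal H$ in $\mathcal A$ and the second puts it in $\mathcal B_{\mathcal G}$. A walk through accepted models starts with $k=0$ and can never reach the second alternative. ∎

**Proof of Theorem 5.** Take $\beta=\kappa\zeta/4$, $\mu=(1-\beta)\lambda$ and $\Sigma=\Sigma_{\mathcal G}$. For Gaussian observations,

$$
\mathbb E\|S-\Sigma\|_F^2=\{(\operatorname{tr}\Sigma)^2+\operatorname{tr}(\Sigma^2)\}/n\le2p^2/n .
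$$

By Markov's inequality, Proposition 3 applies with $\rho=p\mu^{-1/4}$ on an event of probability at least $1-\mu^{-1/2}=1-o(1)$. We work on this event, where $r=o(p^2)$. Let

$$
\phi(\mathcal H)=\{\operatorname{BIC}(\mathcal H)-\operatorname{BIC}(\hat1)\}/\lambda=\operatorname{dev}(\mathcal H)/\lambda-\operatorname{df}(\mathcal H).
$$

The proposition gives

$$
\begin{aligned}
\phi(\mathcal G)&\le-\beta p^2/10+r,\\
\phi(\mathcal H)&\ge-\beta p^2/30-r&&\text{for }\mathcal H\in\mathcal A,\\
\phi(\mathcal H)&\ge-\beta p^2+\kappa\zeta p^2/2-r=\beta p^2-r&&\text{for }\mathcal H\notin\mathcal A\cup\mathcal B_{\mathcal G}.
\end{aligned}
$$

Put $c=\beta/20$. For large $p$, every model in $\mathcal A$ is $c$-poor, and $\phi\ge cp^2$ outside $\mathcal A\cup\mathcal B_{\mathcal G}$. A walk along which the BIC does not increase must therefore stay in $\mathcal A\cup\mathcal B_{\mathcal G}$, and hence in $\mathcal A$.

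A chain that starts at $\hat1$ and leaves $\pi$ invariant is at $\mathcal H$, at any given time, with probability at most $\pi(\mathcal H)/\pi(\hat1)$. The probability that it leaves $\mathcal A\cup\mathcal B_{\mathcal G}$ within $|\mathcal P|$ steps is thus at most

$$
|\mathcal P|^2\exp(-c\lambda p^2/2)=o(1).
$$

In case (i), the chain cannot move from $\mathcal A$ to $\mathcal B_{\mathcal G}$. In case (ii), by (6), the probability of such a move within $|\mathcal P|^{1-\eta}$ steps is at most $|\mathcal P|^{-\eta/2}$. In both cases the chain stays in $\mathcal A$ with probability $1-o(1)$. ∎

### A.4 Proof of Theorem 6

**The construction.** Let $\Gamma$ be a graph on $L$, with degrees at most $\Delta$, where $1\le\Delta\le q$, and with independence number $\alpha$. Orient its edges. Let $G_0$ be the uncoloured graph on $V$ with an edge $\{i,\tau j\}$ for every arc $i\to j$, and let $A$ be its adjacency matrix. No two edges of $G_0$ are twins.

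Take $n=p^{12}$ and a rational $\varepsilon$ with $1/(5p^2)\le\varepsilon\le1/(20\Delta^2)$. In polynomial time we can find a rational $\delta>0$ such that $\mu=n\delta^2/2$ satisfies

$$
\lambda\le\mu(1+\varepsilon^2)\le\lambda(1+\varepsilon^4).
$$

With $z=\varepsilon^2\mu$, this gives $(1-2\varepsilon^2)z\le\lambda-\mu\le z$. Put

$$
K=I+\varepsilon A,\qquad B_i=(u_iu_i^\top-u_{\tau i}u_{\tau i}^\top)/\sqrt2,\qquad X_T=\sum_{i\in T}B_i\quad(T\subseteq L).
$$

Let $Y=K^{-1}X_LK^{-1}$ and $S=K^{-1}-\delta Y$. To make $S$ rational, we perturb $\delta$ within the same admissible interval so that $\delta/\sqrt2$ is rational.

We have $\|K-I\|\le1/20$, $\|Y\|_F\le p$ and $\|Y\|_K\le\sqrt p$. Thus Lemma 9(b) applies, and the error in the deviance in Lemma 1 is at most $4\mu\delta p^{3/2}=o(z)$. Direct computation gives

$$
\langle U_e,Y\rangle_K=0,\qquad\langle B_i,Y\rangle_K=\|B_i\|_K^2=1,\qquad
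\langle B_i,B_j\rangle_K=-\tfrac12\varepsilon^2\,\mathbf 1\{\{i,j\}\in\Gamma\}\quad(i\ne j).
$$

Write $b_0=\lambda\dim(G_0)$.

**A lower bound for every model.** If $K\notin\mathbb S_{\mathcal H}$, then $K$ violates a constraint by $\varepsilon$, and $\operatorname{BIC}(\mathcal H)\ge p^3\lambda\ge b_0+\lambda$.

Otherwise, all edges of $G_0$ are present and atomic in $\mathcal H$. Let $T\subseteq L$ index the tied vertices of $\mathcal H$, and suppose that $T$ spans $k$ edges of $\Gamma$. Then $\dim(\mathcal H)\ge\dim(G_0)-|T|$. Taking $X=X_T$ in (1) gives $\|\Pi_{\mathcal H}Y\|_K^2\ge|T|+\varepsilon^2k$. Therefore

$$
\operatorname{BIC}(\mathcal H)\ge b_0-z(|T|-k)-o(z).\tag{7}
$$

Deleting one endpoint of each spanned edge produces an independent set $I(\mathcal H)$ of size at least $|T|-k$. When $K\notin\mathbb S_{\mathcal H}$, put $I(\mathcal H)=\emptyset$.

**An upper bound for independent sets.** Let $T$ be independent, and let $\mathcal H_T$ be $G_0$ with each vertex of $T$ tied to its twin. Let $J$ agree with $KX_TK$ on the missing edges of $G_0$ and vanish elsewhere. In the expansion of $KX_TK$, only $\varepsilon^2AX_TA$ contributes to $J$, so $\|J\|_F^2\le\varepsilon^4\Delta^4|T|$.

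The space $\mathbb S_{\mathcal H_T}^\perp$ is spanned by the $B_i$ with $i\in T$ and the $U_e$ with $e\notin G_0$. The matrix $W=X_T-K^{-1}JK^{-1}$ has the same $K$-inner products with these as $Y$, and hence the same projection. Since $\operatorname{tr}(X_TJ)=0$,

$$
\|\Pi_{\mathcal H_T}Y\|_K^2\le\|W\|_K^2=|T|+\|K^{-1/2}JK^{-1/2}\|_F^2\le(1+2\varepsilon^4\Delta^4)|T|.
$$

It follows that

$$
\operatorname{BIC}(\mathcal H_T)\le b_0-z(1-4\varepsilon^2\Delta^4)|T|+o(z).\tag{8}
$$

In particular, $\operatorname{BIC}(G_0)=b_0+o(z)$. Every other uncoloured graph has BIC at least $b_0+\lambda$, so $G_0$ is the best uncoloured graph. By (7) and (8),

$$
\frac{\operatorname{gain}(\mathcal H)}z\le|I(\mathcal H)|+o(1),\qquad
\max_T\frac{\operatorname{gain}(\mathcal H_T)}z\ge(1-4\varepsilon^2\Delta^4)\alpha-o(1).\tag{9}
$$

The first bound holds for every model, and the second uses only vertex ties on $G_0$. The arguments below therefore apply to all the subfamilies in the statement.

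**Part (i).** Take $\Delta=q$ and $\varepsilon=1/(20q^2)$. By (9), an algorithm for (i) gives $|I(\mathcal H)|+o(1)\ge\alpha/(2p^{1-\eta})$. The larger of $I(\mathcal H)$ and a single vertex then has size at least $\alpha/(4p^{1-\eta})$. However, for every $\eta'>0$ it is NP-hard to approximate the independence number of a graph on $q$ vertices within $q^{1-\eta'}$ (Zuckerman, 2007).

**Part (ii).** Maximum independent set is APX-hard in cubic graphs (Alimonti and Kann, 2000), and a cubic graph on $v$ vertices has independence number at least $v/4$. Hence, for some $c_0>0$, it is NP-hard to find an independent set within $c_0v$ of the maximum.

Obtain $\Gamma$ from a cubic graph by replacing every edge $ij$ with a path $i,x,y,j$. Then $q=4v$, and the independence number increases by exactly $3v/2$ (Poljak, 1974). Given an independent set of $\Gamma$, discard its new vertices and one endpoint of every original edge that it spans. This loses at most one vertex per original edge, and so does not increase the additive error.

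Orient each path as $i\to x$, $x\to y$, $j\to y$. The corresponding edges of $G_0$ are $\{i,\tau x\}$, $\{x,\tau y\}$ and $\{j,\tau y\}$. Every nontrivial component of $G_0$ consists of an original vertex with three pendant paths of length at most two. It is thus a tree on at most seven vertices, and $S$ is block diagonal along the components.

With $\Delta=3$, (9) and $\lambda/z\le2/\varepsilon^2$ show that an algorithm for (ii) gives

$$
\alpha-|I(\mathcal H)|\le324\varepsilon^2q+4cq/\varepsilon^2+o(1).
$$

Choosing first $\varepsilon$ and then $c$ to be small constants makes this less than $c_0v$. ∎

### A.5 Proof of Proposition 7

Given a forest and numbers $x_e\in(-1,1)$ on its edges, there is a Gaussian distribution, Markov with respect to the forest, with variances $s_{ii}$ and edge correlations $x_e$. Its covariance $\Sigma$ and concentration $\Theta$ satisfy (Lauritzen, 1996, Section 5.3)

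$$
\det\Sigma=\prod_is_{ii}\prod_e(1-x_e^2),\qquad
\theta_e=\frac{-x_e}{d_e(1-x_e^2)},\qquad
\theta_{ii}=\frac1{s_{ii}}\Big(1+\sum_{e\ni i}\frac{x_e^2}{1-x_e^2}\Big).\tag{10}
$$

Take the $x_e$ to be the minimizers in (2). They exist and are unique, because the sample correlations are feasible and the objective is strictly convex and diverges at the boundary. The constraints in (2) give $\Sigma-S\in\mathbb S_{\mathcal G}^\perp$. The Lagrange conditions say that $x_e/\{d_e(1-x_e^2)\}$ is constant on each class, so $\Theta\in\mathbb S_{\mathcal G}$. Equality therefore holds in (3), and (10) gives the formula. ∎

### A.6 Proof of Theorem 8

**Part (i).** We use the following result of Iwata and Kobayashi (2022). Given rational vectors grouped into weighted pairs, one can find in polynomial time a minimum-weight collection of pairs whose vectors form a basis of the ambient space, or decide that none exists.

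Suppose first that all vertices are atomic. Each weight (2) can be computed to any required precision in polynomial time. Indeed, for a tied pair, $\exp\{-w(E)\}$ is the maximum over an interval of a quartic in $d_ex_e$ with rational coefficients. It is bounded below by the positive rational value of that quartic at $s_e$.

Fix the number $a$ of atomic edges and the number $k$ of tied pairs. Such a forest has $h=p-a-2k\ge1$ components. We work in $\mathbb Q^V\oplus\mathbb Q^a\oplus\mathbb Q^h$.

For $e=\{i,j\}$ with $i<j$, let $\chi_e=u_i-u_j\in\mathbb Q^V$. Choose Vandermonde vectors $v_e\in\mathbb Q^a$, any $a$ of which are independent, and $v'_i\in\mathbb Q^h$, any $h$ of which are independent. Form the following pairs:

- $(\chi_e,\chi_{\tau e})$, with weight $-w(\{e,\tau e\})$, for every tied pair that the subclass permits;
- $(\chi_e,v_e)$, with weight $-w(\{e\})$, for every atomic edge that it permits;
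- $(u_i,v'_i)$, with weight zero, for every vertex.

A basis made of these pairs has exactly $a$ pairs of the second type and $h$ of the third, and hence $k$ of the first. Its vectors $\chi_e$ are independent, so the corresponding edges are distinct and form a forest. Conversely, every permitted forest with these counts extends to such a basis by choosing one vertex in each component.

By Proposition 7, a basis of minimum weight minimizes the deviance. The dimension of the model is $p+a+k$, so it suffices to solve the $O(p^2)$ problems indexed by $(a,k)$.

Now suppose that all equalities are always imposed. Let $\bar S$ be the average of $S$ and its image under $\tau$. For $\tau$-invariant $\Theta$ we have $\operatorname{tr}(S\Theta)=\operatorname{tr}(\bar S\Theta)$, so replacing $S$ by $\bar S$ shifts all deviances by the same constant. For $\bar S$, the fitted matrix (10) is $\tau$-invariant even when the vertices are left atomic. The problem thus reduces to the previous case, with all dimensions shifted by $q$.

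**Part (ii): a common observation.** In both reductions below, $n=p^2$ and the entries of $S$ belong to a fixed finite set. The graph $\Gamma_S$ of its nonzero off-diagonal entries has degrees at most four. On each nontrivial component of $\Gamma_S$, the edge correlations are all $1/10$ or all $1/5$. In particular, $S\succ0$ by diagonal dominance of the correlation matrix.

For an uncoloured forest $F$, let $\Theta_F$ be given by (10) with the sample correlations. By Proposition 7, the smallest deviance $d^*$ of a forest is attained exactly when $F$ contains a spanning tree of each component of $\Gamma_S$. Any other $F$ has deviance at least $d^*+n/100$.

Call a colouring $\mathcal G$ of $F$ *perfect* if $\operatorname{dev}(F)=d^*$ and $\Theta_F\in\mathbb S_{\mathcal G}$. A perfect graph has deviance $d^*$.

For any colouring $\mathcal G$ of $F$ and any $\Theta\in\mathbb S_{\mathcal G}$, we have $\operatorname{tr}(S\Theta)=\operatorname{tr}(\Theta_F^{-1}\Theta)$. Hence $\operatorname{dev}(\mathcal G)-\operatorname{dev}(F)$ is the deviance of $\mathcal G$ for the sample covariance $\Theta_F^{-1}$. The matrix $\Theta_F$ has entries in a fixed finite set and at most five nonzero entries per row. By Lemma 9(a), every graph that is not perfect therefore has deviance at least $d^*+c_1n$, for an absolute constant $c_1>0$.

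The BIC penalty of a forest is at most $2p\lambda=o(n)$, and $\lambda>1$. Consequently, for large $p$, *if a subclass has a perfect member, then every member with BIC within $1$ of the minimum is a perfect member of least dimension.*

**Sixteen subclasses.** Suppose that vertex equalities are free or always imposed, and that at least one kind of edge equality is not always imposed. We reduce from the existence of a Hamiltonian path between two given vertices of a connected grid graph $\Gamma$, which is NP-complete (Itai et al., 1982). Such a graph is bipartite and has degrees at most four.

Place $\Gamma$ on $V$ using one vertex from each twin pair. If equality of the edges inside the groups is not always imposed, place it on $L$. Otherwise, place one side of its bipartition in $L$ and the other in $R$. In either case its edges are permitted to be atomic.

Give the vertices of $\Gamma$ variance $1$ and its edges covariance $1/10$. Let $k_i=1$ for the two given vertices and $k_i=2$ for the others, and give $\tau i$ variance $(1+k_i/99)^{-1}$. All other covariances are zero.

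A perfect graph contains a spanning tree of $\Gamma$. Its $q-1$ edges are atomic, because the twin concentrations vanish. By (10), a vertex $i$ of degree $d$ in this tree has $\theta_{ii}=1+d/99$, so it can be tied only if $d=k_i$.

Every perfect graph thus has dimension at least $2q-1$, and equality forces the tree to be the required Hamiltonian path. Conversely, that path with all vertices tied is a perfect member of dimension $2q-1$. A near-minimizer of the BIC therefore reveals the path whenever one exists.

**The remaining subclass.** Here vertex equalities are free and all edge equalities are always imposed. We reduce from minimum connected vertex cover in graphs with degrees at most four, which is NP-hard (Garey and Johnson, 1977). Take such a graph, connected and with at least two edges. Subdivide each edge once to obtain a graph $\Gamma$ on $L$.

On $L$, use variances $1$ and covariance $1/10$ along $\Gamma$. On $R$, use variance $33/32$ for twins of original vertices, variance $33/8$ for twins of subdividing vertices, and covariance $33/80$ along $\tau\Gamma$. The latter corresponds to correlation $1/5$. All other covariances are zero.

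A perfect member contains $F\cup\tau F$ for a spanning tree $F$ of $\Gamma$. By (10), all these edges have concentration $-10/99$, so their ties are satisfied. A vertex of degree $d$ in $F$ has diagonal concentration $1+d/99$. That of its twin is $\frac{32}{33}(1+d/24)$ for an original vertex and $\frac8{33}(1+d/24)$ for a subdividing vertex. The two values agree exactly when the vertex is original and $d=1$.

A perfect member of least dimension therefore gives a spanning tree of $\Gamma$ with the fewest original vertices that are not leaves. In any spanning tree, these vertices form a connected vertex cover of the original graph. Indeed, each subdividing vertex has a neighbour in the tree that is not a leaf, and no path in the tree passes through a leaf.

Conversely, a connected vertex cover, together with all subdividing vertices, induces a connected subgraph of $\Gamma$. The remaining original vertices can be attached as leaves to a spanning tree of that subgraph. The two minima coincide, which completes the reduction. ∎
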